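# The Minimax Regret of On-Line Sequential Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-line sequential bin packing, a forecaster decides whether to replace its only open bin before seeing the next item, and pays for wasted space and for items that do not fit. György, Lugosi and Ottucsák showed that the regret against $N$ reference strategies over $n$ rounds can be kept to $O(n^{2/3}\ln^{1/3}(N/\delta))$ with probability $1-\delta$. Later results on switching costs reduce this to $O(\sqrt{n\ln N\ln(1/\delta)})$. We prove the bound
$$\sqrt{(n/2)\ln N}+\sqrt{(n/2)\ln(1/\delta)}$$
and show that neither constant can be improved. Up to an arbitrarily small additive term, the bound is attained in polynomial time. We also show that the minimax expected regret is asymptotically equal to that of ordinary binary prediction, uniformly over all $N\ge2$. Finally, we prove that no algorithm has sublinear regret against all constant-threshold strategies, which settles a question of the same authors.

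**Keywords:** bin packing, on-line learning, prediction with expert advice, minimax regret

## 1. Introduction

In *sequential bin packing*, introduced by György, Lugosi and Ottucsák (2010), items of sizes $x_1,\ldots,x_n\in(0,1]$ are to be placed in bins of unit capacity, only one of which is open at a time. Before each item is shown, the decision maker either keeps the open bin or replaces it by an empty one. Replacing the bin wastes its free space, while keeping it risks losing an item that is too large. The loss is the wasted space plus the total size of the lost items. The *regret* is the excess of this loss over that of the best of $N$ reference strategies, called *experts*.

The problem differs from ordinary prediction with expert advice because the loss has memory. Each expert has its own bin, and one decision can affect the losses for arbitrarily long. György et al. (2010, Lemma 2) showed that changing the initial state changes the loss of any action sequence by at most 2. Their algorithm follows one random expert on each of a number of long segments. Their main result, Theorem 3, bounds its regret with probability $1-\delta$ by
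$$\frac{3}{\sqrt[3]{2}}\,n^{2/3}\ln^{1/3}\frac N\delta+4\left(\frac{2n}{\ln(N/\delta)}\right)^{1/3}.$$

The same lemma reduces the problem to prediction with a cost of 2 for each switch of expert. Such reductions are the standard tool for problems with states; see Emek et al. (2020) and Xu (2026). The forecasters of Kalai and Vempala (2005), Geulen et al. (2010) and Devroye et al. (2013) then give expected regret $O(\sqrt{n\ln N})$. That of Altschuler and Talwar (2018) gives $O(\sqrt{n\ln N\ln(1/\delta)})$ with probability $1-\delta$. These are the best bounds we know of in the literature. The reduction has an inherent cost, however: charging $c$ per switch inflates the leading constant by a factor of at least $\sqrt{1+2c}$ (Remark 9).

We show that in bin packing the memory need not be paid for. Our algorithm has regret at most
$$\sqrt{\frac n2\ln N}+\sqrt{\frac n2\ln\frac1\delta}$$
with probability $1-\delta$. With another choice of parameter, its expected regret is at most $\sqrt{(n/2)\ln N}$. These are exactly the classical bounds for losses *without* memory (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2 and Corollary 4.2), and we prove matching lower bounds. For small or exponentially large $N$ the classical bounds are themselves not sharp. We cover these cases too, by showing that the minimax regrets of bin packing and of binary prediction have a ratio tending to one, uniformly in $N$.

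The algorithm does not follow any expert. It uses a randomized threshold on its own free space, chosen to be safe against every value that free space may later turn out to have. All such valuations are monotone, and for this reason it suffices to consider two of them at a time. This is the main new step.

Several ingredients are borrowed. The exponential potential is due to Vovk (1990) and Littlestone and Warmuth (1994), and our admissible potentials resemble the relaxations of Rakhlin et al. (2012). Threshold rules for stochastic replacement problems go back to Derman (1963). Our existence argument is related to defensive forecasting (Chernov et al., 2010) and to elementary proofs of the minimax theorem (Komiya, 1988).

Section 2 fixes the model, and Section 3 describes the valuations of free space. Section 4 contains the algorithm and the main theorem. Lower bounds and the comparison with binary prediction are in Section 5. Section 6 treats constant-threshold experts.

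## 2. Setup

A *packer* is either the forecaster or an expert. Its *state* $s_t$ is the free space in its open bin after $t$ items, with $s_0=1$. In round $t$ it takes an action in $\{0,1\}$, and then $x_t$ is revealed. There are three cases:

- the action is 1: the loss is $s_{t-1}$, and $s_t=1-x_t$;
- the action is 0 and $x_t\le s_{t-1}$: the loss is 0, and $s_t=s_{t-1}-x_t$;
- the action is 0 and $x_t>s_{t-1}$: the loss is $x_t$, and $s_t=s_{t-1}$.

The action, state and cumulative loss of expert $i$ are denoted by $f_{i,t}$, $s_{i,t}$ and $L_{i,t}$. Those of the forecaster are $I_t$, $\widehat s_t$ and $\widehat L_t$. The forecaster sees $f_{1,t},\ldots,f_{N,t}$ before it chooses $I_t$. It randomizes by means of independent variables $U_1,\ldots,U_n$, uniform on $[0,1)$.

As in György et al. (2010), the adversary is *oblivious*: the items and the advice are arbitrary, but do not depend on the $U_t$. The minimax expected regret is
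$$R_{n,N}=\inf_{\text{forecasters}}\ \sup_{\text{items, advice}}\Big(\mathbb E\widehat L_n-\min_{i\le N}L_{i,n}\Big).$$

Let $\mathcal S_t$ be the set of states that some action sequence reaches on $x_1,\ldots,x_t$. Action 0 maps each state to one state, and action 1 maps all states to $1-x_t$. Since $|\mathcal S_0|=|\mathcal S_1|=1$, it follows that $|\mathcal S_t|\le t$ for $t\ge1$ (György et al., 2010, Lemma 1).

We write $u_+=\max\{u,0\}$. For a function, vector or random variable $v$, we write $\operatorname{osc}(v)=\sup v-\inf v$.

## 3. The Value of Free Space

Define the *cost* $K_t$ of a packer as the number of times it has taken action 1, plus twice the total size of the items it has lost. We write $\widehat K_t$ for the forecaster and $K_{i,t}$ for expert $i$. Checking the three cases above gives, for a packer with cumulative loss $L_t$,
$$K_t-s_t=L_t+\sum_{u=1}^t x_u-1. \tag{1}$$
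Thus packers can be compared through $K_n-s_n$.

We split each round into two steps. First, action 1 changes the pair $(K,s)$ into $(K+1,1)$, while action 0 leaves it unchanged. Second, the item $x$ changes $(K,s)$ into $(K,s-x)$ if $x\le s$, and into $(K+2x,s)$ otherwise.

A *valuation* is an element of the convex set
$$\mathcal G=\{g:[0,1]\to\mathbb R\ :\ g\text{ is nondecreasing and }0\le g(s)\le 2s\text{ for all }s\}.$$
We regard $K-g(s)$ as the cost of a packer after credit has been given for its free space. For $x\in(0,1]$ and $g\in\mathcal G$, put
$$T_xg(s)=\begin{cases}g(s),&s<x,\\ 2x+g(s-x),&s\ge x,\end{cases}\qquad c_g=(g(1)-1)_+,\qquad \bar g(s)=(g(s)-c_g)_+ .$$
The next lemma shows that $\mathcal G$ is preserved when either step of a round is traced backwards.

**Lemma 1** *Let $g,g_0,g_1\in\mathcal G$ and $x\in(0,1]$.*

*(i) $T_xg\in\mathcal G$. If the item $x$ changes $(K,s)$ into $(K',s')$, then $K'-g(s')=K-T_xg(s)+2x$.*

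*(ii) $\bar g\in\mathcal G$, and $\max\{g(s),g(1)-1\}=c_g+\bar g(s)$ for all $s$.*

*(iii) $\operatorname{osc}(g_1-g_0)\le2$.*

**Proof** The function $T_xg$ is nondecreasing on $[0,x)$ and on $[x,1]$. It is below $2x$ on the first interval and at least $2x$ on the second, so it is nondecreasing on $[0,1]$. Also $2x+g(s-x)\le2s$ for $s\ge x$. The identity in (i) is immediate in both cases of the definition.

For (ii), $\bar g$ is nondecreasing and $0\le\bar g\le g$. Since $g\ge0$, the maximum equals $\max\{g(s),c_g\}=c_g+\bar g(s)$.

For (iii), if $s'<s$, then $g_1(s)-g_1(s')$ and $g_0(s)-g_0(s')$ both lie in $[0,2]$. Hence they differ by at most 2. ■

**Example 1** *Suppose that the remaining items are $\langle0.6,0.3\rangle$ and that no bin is replaced. Compared with a full bin, free space $s$ saves a cost of $0$, $0.6$, $1.2$ or $1.8$ when $s$ lies in $[0,0.3)$, $[0.3,0.6)$, $[0.6,0.9)$ or $[0.9,1]$, respectively. This is the valuation $T_{0.6}T_{0.3}0$. It is discontinuous, but monotone.*

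## 4. Sequential On-line Bin Packing

For $\lambda>0$ and a bounded random variable $X$, let
$$\rho_\lambda(X)=\frac1\lambda\ln\mathbb Ee^{\lambda X},\qquad \kappa(\lambda)=\frac1\lambda\ln\cosh\frac\lambda2\le\frac\lambda8 .$$
Let also $\rho_0(X)=\mathbb EX$ and $\kappa(0)=0$. The functional $\rho_\lambda$ is monotone, and $\rho_\lambda(X+c)=\rho_\lambda(X)+c$ for constants $c$. The following lemma plays the part that Hoeffding's inequality plays in ordinary prediction.

**Lemma 2** *Let $\lambda\ge0$, $p\in[0,1]$ and $\operatorname{osc}(X_1-X_0)\le2$. With $X_p=(1-p)X_0+pX_1$,*
$$(1-p)\rho_\lambda(X_0)+p\rho_\lambda(X_1)\le\rho_\lambda(X_p)+\kappa(\lambda).$$

**Proof** We may assume $\lambda>0$ and $0<p<1$. Let $Y=X_1-X_0$, and let $\mathbb E'$ denote expectation under the probability measure with density proportional to $e^{\lambda X_p}$. We must show that
$$\Delta:=(1-p)\ln\mathbb E'e^{-p\lambda Y}+p\ln\mathbb E'e^{(1-p)\lambda Y}\le\ln\cosh(\lambda/2).$$
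Adding a constant to $Y$ does not change $\Delta$, so assume $|Y|\le1$. By convexity of the exponential, replacing $Y$ by a $\pm1$-valued variable with the same mean does not decrease $\Delta$. If this variable is constant, then $\Delta=0$.

Otherwise $\mathbb E'e^{uY}=\cosh(z+u)/\cosh z$ for some real $z$ and all $u$. With $\psi=\ln\cosh$, $u_0=z-p\lambda$ and $u_1=z+(1-p)\lambda$, Taylor's formula gives
$$\Delta=(1-p)\psi(u_0)+p\psi(u_1)-\psi(z)=\int\Lambda(u)\psi''(u)\,du,$$
where $\Lambda(u)=\big(\min\{(1-p)(u-u_0),\,p(u_1-u)\}\big)_+$.

The graph of $\Lambda$ is a triangle with base $\lambda$ and height $p(1-p)\lambda\le\lambda/4$. So for $y\geq0$, the set $\{\Lambda>y\}$ is an interval of length at most $(\lambda-4y)_+$. The function $\psi''=\cosh^{-2}$ is positive, even, and decreasing on $[0,\infty)$. Its integral over an interval of given length is therefore largest when the interval is centered at 0. Consequently
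$$\Delta\le\int_0^{\lambda/4}2\tanh(\lambda/2-2y)\,dy=\ln\cosh(\lambda/2).\qquad■$$

We describe the algorithm for a general potential, because a second potential is needed in Section 5. Call functions $\phi_0,\ldots,\phi_n:\mathbb R^N\to\mathbb R$ *$\gamma$-admissible* if they are nondecreasing in each coordinate, satisfy $\phi_t(r+c\mathbf 1)=\phi_t(r)+c$, and
$$(1-p)\phi_t(r_0)+p\phi_t(r_1)\le\phi_{t-1}\big((1-p)r_0+pr_1\big)+\gamma \tag{2}$$
whenever $1\le t\le n$, $p\in[0,1]$ and $\operatorname{osc}(r_1-r_0)\le2$.

The main example uses $\eta>0$ and positive weights $w_i$ that sum to one:
$$\phi_t(r)=\frac1\eta\ln\sum_{i=1}^Nw_ie^{\eta r_i}\qquad\text{for all }t. \tag{3}$$
By Lemma 2, applied on $\{1,\ldots,N\}$ with probabilities $w_i$, this choice is $\kappa(\eta)$-admissible.

Consider round $t$, and let $\sigma_1<\cdots<\sigma_k$ be the elements of $\mathcal S_{t-1}$. For $a\in[0,k]$, define the threshold rule
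$$I_t(a)=\mathbb I_{\{U_t<a-j+1\}}\qquad\text{when }\widehat s_{t-1}=\sigma_j .$$
It replaces the bin in the $\lfloor a\rfloor$ states with least free space, randomizes in the next state, and keeps the bin in the others.

Under the valuation $g$, replacing a bin with free space $s$ saves $d_g(s)=g(1)-1-g(s)$. So the values of $K-g(s)$ after the first step of the round are
$$\begin{aligned}X_t(a,g)&=\widehat K_{t-1}-g(\widehat s_{t-1})-I_t(a)\,d_g(\widehat s_{t-1}),\\ Y_{i,t}(g)&=K_{i,t-1}-g(s_{i,t-1})-f_{i,t}\,d_g(s_{i,t-1})\end{aligned}$$
for the forecaster and for expert $i$. With $Y_t=(Y_{1,t},\ldots,Y_{N,t})$, set
$$\Psi_t(a,g)=\rho_\lambda\big(X_t(a,g)\big)+\phi_t\big(-Y_t(g)\big),\qquad M_t(a)=\sup_{g\in\mathcal G}\Psi_t(a,g).$$
The expectation in $\rho_\lambda$ is over all of $U_1,\ldots,U_t$. It is *not* conditioned on the forecaster's realized past. As a supremum of continuous functions, $M_t$ is lower semicontinuous and attains its minimum on $[0,k]$.

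> **VALUATION ALGORITHM**
>
> **Parameters:** $\lambda\ge0$, admissible functions $\phi_0,\ldots,\phi_n$, tolerance $\varepsilon\ge0$.
>
> **Initialization:** all packers have cost 0 and state 1.
>
> For each round $t=1,\ldots,n$,
>
> (a) observe the advice $f_{1,t},\ldots,f_{N,t}$;
>
> (b) choose, by a deterministic rule, $a_t$ with $M_t(a_t)\le\min_aM_t(a)+\varepsilon/n$;
>
> (c) take the action $I_t=I_t(a_t)$;
>
> (d) observe $x_t$, and update the costs, the states and the distribution of $(\widehat K_t,\widehat s_t)$.

Figure 1: The valuation algorithm.

By induction, $a_t$ and the distribution of $(\widehat K_{t-1},\widehat s_{t-1})$ are determined by the items and advice seen before step (b). In particular $a_t$ is not random, and the algorithm is on-line.

**Lemma 3** *If $\phi_0,\ldots,\phi_n$ are $\gamma$-admissible, then for all items and advice the algorithm of Figure 1 satisfies*
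$$\rho_\lambda(\widehat L_n)+\phi_n(-L_{1,n},\ldots,-L_{N,n})\le\phi_0(0)+n\big(\kappa(\lambda)+\gamma\big)+\varepsilon .$$

**Proof** Define
$$\Phi_t=\sup_{g\in\mathcal G}\Big[\rho_\lambda\big(\widehat K_t-g(\widehat s_t)\big)+\phi_t\Big(\big(g(s_{i,t})-K_{i,t}\big)_{i\le N}\Big)\Big].$$
Adding the same constant to the costs of all packers leaves the bracket unchanged. Hence $\Phi_0=\phi_0(0)$. Taking $g(s)=s$ and using (1) shows that $\Phi_n$ is at least the left-hand side of the lemma. By Lemma 1(i),
$$\Phi_t=\sup_{g\in\mathcal G}\Psi_t(a_t,T_{x_t}g)\le M_t(a_t).$$
It therefore suffices to prove that
$$\min_aM_t(a)\le\Theta,\qquad\text{where }\Theta=\Phi_{t-1}+\kappa(\lambda)+\gamma. \tag{4}$$

*One valuation.* For $g\in\mathcal G$, the numbers $d_g(\sigma_j)$ are nonincreasing in $j$. Let $b^-(g)$ count the positive ones and $b^+(g)$ the nonnegative ones, and put $B(g)=[b^-(g),b^+(g)]$. Increasing $a$ within $[j-1,j]$ can only change the action in state $\sigma_j$, and only from 0 to 1. Therefore
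$$\Psi_t(\cdot,g)\text{ is nonincreasing on }[0,b^+(g)]\text{ and nondecreasing on }[b^-(g),k]. \tag{5}$$

Let $h\in\mathcal G$ and $a\in B(h)$. The rule $I_t(a)$ replaces the bin whenever $d_h>0$ and keeps it whenever $d_h<0$. An expert cannot do better than take the better of its two actions. So Lemma 1(ii) gives
$$X_t(a,h)=\widehat K_{t-1}-\bar h(\widehat s_{t-1})-c_h,\qquad Y_{i,t}(h)\ge K_{i,t-1}-\bar h(s_{i,t-1})-c_h .$$
Since $\bar h\in\mathcal G$, it follows that
$$\rho_\lambda\big(X_t(a,h)\big)+\phi_{t-1}\big(-Y_t(h)\big)\le\Phi_{t-1}. \tag{6}$$

*Two valuations.* Let $g_0,g_1\in\mathcal G$, $p\in[0,1]$ and $h=(1-p)g_0+pg_1$. Both $X_t(a,g)$ and $Y_t(g)$ are affine in $g$. The differences $X_t(a,g_1)-X_t(a,g_0)$ and $Y_{i,t}(g_1)-Y_{i,t}(g_0)$ take their values in the range of $g_0-g_1$. By Lemma 1(iii), we may thus apply Lemma 2 and (2). Together with (6), they give
$$(1-p)\Psi_t(a,g_0)+p\Psi_t(a,g_1)\le\Theta\qquad\text{for all }a\in B(h). \tag{7}$$

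Let $J(g)=\{a\in[0,k]:\Psi_t(a,g)\le\Theta\}$. Taking $g_0=g_1=g$ in (7) shows that $B(g)\subseteq J(g)$. By (5) and continuity, $J(g)$ is a nonempty compact interval.

Suppose that two of these intervals are disjoint, with $J(g_0)$ to the left of $J(g_1)$. Choose a non-integer $a$ strictly between them, and let $j=\lceil a\rceil$. Then $b^+(g_0)\le j-1$ and $b^-(g_1)\ge j$, that is,
$$d_{g_0}(\sigma_j)<0<d_{g_1}(\sigma_j).$$
Choose $p$ so that $h=(1-p)g_0+pg_1$ has $d_h(\sigma_j)=0$. Then $a\in[j-1,j]\subseteq B(h)$. But both $\Psi_t(a,g_0)$ and $\Psi_t(a,g_1)$ exceed $\Theta$, which contradicts (7).

*All valuations.* The compact intervals $J(g)$ intersect pairwise. Hence the supremum of their left endpoints belongs to all of them. At this point $M_t\le\Theta$, which proves (4). ■

We can now state the main result.

**Theorem 4** *Let $n\ge1$, $N\ge2$, $\eta>0$, $\lambda\ge0$ and $\delta\in(0,1)$. Run the algorithm of Figure 1 with the potential (3) and $\varepsilon=0$. For all items and advice, and all $i=1,\ldots,N$,*
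$$\rho_\lambda(\widehat L_n)\le L_{i,n}+\frac1\eta\ln\frac1{w_i}+n\kappa(\eta)+n\kappa(\lambda). \tag{8}$$
*In particular, let $w_i=1/N$ and $\eta=\sqrt{8\ln N/n}$. If $\lambda=\sqrt{8\ln(1/\delta)/n}$, then with probability at least $1-\delta$,*
$$\widehat L_n-\min_iL_{i,n}\le\sqrt{\frac n2\ln N}+\sqrt{\frac n2\ln\frac1\delta}. \tag{9}$$
*If $\lambda=0$, then $\mathbb E\widehat L_n-\min_iL_{i,n}\le\sqrt{(n/2)\ln N}$. A tolerance $\varepsilon>0$ adds $\varepsilon$ to each bound.*

**Proof** The potential (3) satisfies $\phi_0(0)=0$ and $\phi_n(r)\ge r_i+\eta^{-1}\ln w_i$. So (8) follows from Lemma 3. For $\lambda>0$, Markov's inequality applied to $e^{\lambda\widehat L_n}$ shows that
$$\widehat L_n\le\rho_\lambda(\widehat L_n)+\frac1\lambda\ln\frac1\delta$$
with probability at least $1-\delta$. Now use $\kappa(u)\le u/8$ and substitute the parameters. ■

Although step (b) involves a supremum over an infinite class, it can be carried out in polynomial time. We count arithmetic operations, comparisons, rounding, exponentials and logarithms of real numbers at unit cost. The restriction $\eta,\lambda\le4$ below is harmless: if a tuned parameter in Theorem 4 exceeds 4, the regret bound exceeds $n$ and holds for every forecaster.

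**Theorem 5** *For the potential (3), $\eta,\lambda\le4$ and $\varepsilon\in(0,1]$, each round of the algorithm can be implemented with $O\big(N+n^4\varepsilon^{-1}\ln(2n/\varepsilon)\big)$ operations.*

**Proof** For every reachable state $s$, store the mass $\mathbb E\big[e^{\lambda\widehat K}\mathbb I_{\{\widehat s=s\}}\big]$. In the first step of a round, the part of this mass that takes action 1 is multiplied by $e^\lambda$ and moved to state 1. In the second step, mass at $s\ge x_t$ moves to $s-x_t$, and mass at $s<x_t$ is multiplied by $e^{2\lambda x_t}$. Each expert keeps its cost and a pointer to its state.

Let $z_1<\cdots<z_m$ be the points of $\mathcal S_{t-1}\cup\{1\}$, so that $m\le n$, and write $g_j=g(z_j)$. Grouping the packers by their state after the first step gives
$$\Psi_t(a,g)=\frac1\lambda\ln\sum_{j}A_je^{-\lambda g_j}+\frac1\eta\ln\sum_jW_je^{\eta g_j}, \tag{10}$$
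with known coefficients $A_j,W_j\geq0$, of which only the $A_j$ depend on $a$. For $\lambda=0$ the first term is $\mathbb E[\widehat K_{t-1}+I_t(a)]-\sum_jA_jg_j$, which is handled in the same way. Put $\beta=\varepsilon/(2n)$.

We first maximize (10) for a fixed $a$. The vectors $(g_j)$ arising from $\mathcal G$ form the polytope
$$0\le g_1\le\cdots\le g_m,\qquad g_j\le2z_j,$$
since each such vector extends to a step function in $\mathcal G$. The function (10) is convex in this vector, so it is maximized at a vertex. At a vertex, $g_j\in\{g_{j-1},2z_j\}$ for every $j$, where $g_0=0$. Indeed, otherwise the block of coordinates equal to $g_j$ could be moved both up and down.

Up to a constant, the second term of (10) is $\eta^{-1}\ln(1+\eta\sum_jv_j)$, where
$$v_j=\frac{W_j}{\sum_lW_l}\cdot\frac{e^{\eta g_j}-1}{\eta}\geq0,\qquad \sum_jv_j\le\frac{e^8-1}4 .$$
Rounding each $v_j$ down to a multiple of $\beta/m$ decreases this term by at most $\beta$. The rounded objective is maximized over the sequences with $g_j\in\{g_{j-1},2z_j\}$ by dynamic programming. For each $j$, each value of $g_j$ and each rounded sum $v_1+\cdots+v_j$, we keep the largest partial sum in the first term. The table has $O(m^3/\beta)$ entries, with two transitions from each. This yields $g^a\in\mathcal G$ with $\Psi_t(a,g^a)\ge M_t(a)-\beta$ in $O(n^4/\varepsilon)$ operations.

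Next we minimize over $a$. On $[j-1,j]$, the quantity $\mathbb Ee^{\lambda X_t(a,g)}$ has the form $A+A'(1-\pi+\pi e^{-\lambda d})$. Here $A,A'\ge0$, $\pi=a-j+1$ and $d=d_g(\sigma_j)\in[-1,1]$. Differentiation shows that $\Psi_t(\cdot,g)$, and hence $M_t$, is Lipschitz with constant $(e^\lambda-1)/\lambda<14$. For $\lambda=0$ the constant is 1.

Now bisect $[0,k]$. At the midpoint $a$, discard the left half if $a\le b^+(g^a)$, and the right half otherwise. Stop when the remaining interval has length at most $\beta/14$. By (5), every point $a'$ discarded at $a$ has $M_t(a')\ge\Psi_t(a,g^a)$. A minimizer of $M_t$ is either discarded at some stage or lies within $\beta/14$ of the last midpoint. In both cases some tested point has $\Psi_t(a,g^a)\le\min M_t+\beta$. The tested point with the least value of $\Psi_t(a,g^a)$ therefore satisfies $M_t(a)\le\min M_t+2\beta$, as required. ■

## 5. The Minimax Regret

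In *binary prediction*, a forecaster guesses $n$ bits with the advice of $N$ experts, and the loss is the number of mistakes. For $r\in\mathbb R^N$, define $V_0(r)=\max_ir_i$ and
$$V_{k+1}(r)=\max_{v\in\{-1,1\}^N}\frac{V_k(r+v/2)+V_k(r-v/2)}2. \tag{11}$$
By induction, $V_k$ is convex and nondecreasing, and $V_k(r+c\mathbf 1)=V_k(r)+c$. In particular, it is 1-Lipschitz in the maximum norm. By convexity, the maximum in (11) may equally be taken over $[-1,1]^N$.

Put $P_{n,N}=V_n(0)$. Let the bits be independent and fair, and let $D_i$ be the number of mistakes of expert $i$. Unrolling (11) shows that
$$P_{n,N}=\max\Big(\frac n2-\mathbb E\min_iD_i\Big), \tag{12}$$
where the maximum is over experts whose advice is a function of the past bits. This is the minimax expected regret of binary prediction (Cesa-Bianchi et al., 1997).

The next lemma embeds this game in bin packing.

**Lemma 6** *Given bits $y_2,\ldots,y_n$, let $x_t=1$ if $t\ge2$ and $y_t=1$, and let $x_t=1/(2n)$ otherwise. Let $\widehat D$ and $D_i$ count the rounds $t\ge2$ with $I_t\ne y_t$ and with $f_{i,t}\ne y_t$, respectively. If $f_{i,1}=0$, then*
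$$\widehat L_n-L_{i,n}\ge\widehat D-D_i-2 .$$

**Proof** After the first item every state is less than 1. So in a round $t\ge2$, action 1 costs 1, while action 0 costs 2 if $y_t=1$ and at most $1/n$ if $y_t=0$. In each case the cost is $y_t$, plus the indicator of a mistake, plus a number in $[0,1/n]$. The expert pays nothing in round 1. Thus $\widehat K_n-K_{i,n}\ge\widehat D-D_i-1$, and (1) completes the proof. ■

**Theorem 7** *For all $n,N\ge2$,*
$$P_{n,N}-\tfrac52\le R_{n,N}\le P_{n,N}+2(nN\ln N)^{1/3}. \tag{13}$$
*Moreover,*
$$\lim_{n\to\infty}\ \sup_{N\ge2}\left|\frac{R_{n,N}}{P_{n,N}}-1\right|=0 .$$

**Proof** *The lower bound in (13).* Apply Lemma 6 to fair bits and to experts attaining $P_{n-1,N}$ in (12). Every forecaster has $\mathbb E\widehat D=(n-1)/2$, so $R_{n,N}\ge P_{n-1,N}-2$. The Lipschitz property and (11) give $P_{n,N}\le P_{n-1,N}+1/2$.

*The upper bound in (13).* We smooth $V_k$ and compare second-order expansions, in the spirit of the diffusion approach of Drenska and Kohn (2020). Let $Z$ be a standard normal vector in $\mathbb R^N$, let $\tau>0$, and put
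$$\phi_t(r)=\mathbb EV_{n-t}(r+\tau Z).$$
We claim that these functions are $N/(12\tau^2)$-admissible. Only (2) needs proof.

Write $r=(1-p)r_0+pr_1$ and $r_1-r_0=v+c\mathbf 1$ with $v\in[-1,1]^N$. The function $\psi(u)=\phi_t(r+uv)$ is smooth and convex, and the left-hand side of (2) equals $(1-p)\psi(-p)+p\psi(1-p)$. The directional derivative $\partial_vV_{n-t}$ exists almost everywhere and is at most 1 in absolute value. Differentiating $V_{n-t}$ once and the Gaussian density twice gives
$$|\psi'''(u)|=\tau^{-2}\Big|\mathbb E\Big[\partial_vV_{n-t}(r+uv+\tau Z)\big(\langle v,Z\rangle^2-\|v\|_2^2\big)\Big]\Big|\le\Gamma:=\frac{2N}{\tau^2}.$$
Note that $\psi''(0)\geq0$, $p(1-p)\le1/4$ and $(1-p)p^3+p(1-p)^3\le1/8$. Two applications of Taylor's formula thus yield
$$(1-p)\psi(-p)+p\psi(1-p)\le\psi(0)+\frac{\psi''(0)}8+\frac\Gamma{48}\le\frac{\psi(1/2)+\psi(-1/2)}2+\frac\Gamma{24}.$$
By (11), the last average is at most $\phi_{t-1}(r)$. This proves the claim.

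Jensen's inequality gives $\phi_n(r)\ge\max_ir_i$. Also
$$\phi_0(0)\le P_{n,N}+\tau\,\mathbb E\max_iZ_i\le P_{n,N}+\tau\sqrt{2\ln N}.$$
Lemma 3 with $\lambda=\varepsilon=0$ now shows that
$$R_{n,N}\le P_{n,N}+\tau\sqrt{2\ln N}+\frac{nN}{12\tau^2}.$$
Taking $\tau=\frac12(nN)^{1/3}(\ln N)^{-1/6}$ proves (13).

*The uniform limit.* Using the two constant experts in (12) shows that $P_{n,N}$ is at least an absolute constant times $\sqrt n$. By (13), $R_{n,N}/P_{n,N}\ge1-o(1)$ uniformly in $N$, and the ratio tends to 1 for each fixed $N$. Passing to subsequences, it remains to show that $R_{n,N}\le(1+o(1))P_{n,N}$ when $n$ and $N$ both tend to infinity.

For $\theta\in[0,1/2]$, let
$$H(\theta)=(\tfrac12+\theta)\ln(1+2\theta)+(\tfrac12-\theta)\ln(1-2\theta).$$
This is the relative entropy of a coin with success probability $1/2+\theta$ with respect to a fair coin. It is convex and increasing, with $H(0)=0$ and $H(\theta)\le4\theta^2$. Let $\theta^*$ be the largest $\theta\le1/2$ with $nH(\theta)\le\ln N$. Then
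$$\sqrt n\,\theta^*\ge\tfrac12\min\{\sqrt n,\sqrt{\ln N}\}\to\infty .$$

By (8) with $\lambda=0$, for every $\eta>0$,
$$R_{n,N}\le\frac{\ln N+n\ln\cosh(\eta/2)}\eta .$$
If $\theta^*<1/2$, take $\eta=H'(\theta^*)$, for which $\ln\cosh(\eta/2)=\eta\theta^*-H(\theta^*)$. If $\theta^*=1/2$, let $\eta\to\infty$. In both cases we obtain $R_{n,N}\le n\theta^*$.

To bound $P_{n,N}$ from below, fix $\beta\in(0,1)$ and put $\theta=\beta\theta^*-n^{-1/2}$, which is eventually positive. Let $S$ be the number of successes in $n$ fair trials, minus $n/2$. If the success probability is changed to $1/2+\theta$, then by Chebyshev's inequality the event $|S-n\theta|\le\sqrt n$ has probability at least $3/4$. On this event, the log-likelihood ratio of the biased trials to the fair ones is at most
$$nH(\theta)+\sqrt nH'(\theta)\le nH(\beta\theta^*)\le\beta\ln N,$$
where both inequalities use convexity. Hence for fair trials
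$$\mathbb P\{S\ge\beta n\theta^*-2\sqrt n\}\ge\tfrac34N^{-\beta}.$$

Choosing all advice at random in (12) shows that $P_{n,N}$ is at least the expected maximum of $N$ independent copies of $S$. This maximum is at least $\beta n\theta^*-2\sqrt n$ with probability at least $1-\exp(-\frac34N^{1-\beta})$. Its negative part has expectation at most $\sqrt n$. Therefore $P_{n,N}\ge(\beta-o(1))\,n\theta^*$. Since $\beta<1$ was arbitrary, the proof is complete. ■

The two constants in the high-probability bound are also optimal, and they are so simultaneously.

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $N\ge2$ and $\delta\in(0,1/4)$, and let $n$ be sufficiently large in terms of $N$ and $\delta$. For every forecaster there are items and advice such that, with probability greater than $\delta$,*
$$\widehat L_n-\min_iL_{i,n}\ge\sqrt{\frac n2}\left(\sqrt{\ln N}+\sqrt{\ln\frac1\delta}-\sqrt{\ln\ln\frac1\delta}-C\right).$$
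*The ratio of this bound to the right-hand side of (9) tends to 1 as $N/\delta\to\infty$.*

**Proof** Let $S$ be a binomial variable with parameters $n-1$ and $1/2$, minus its mean. By the central limit theorem and the standard lower bound on the normal tail, there is an absolute constant $C_0$ such that, for each fixed $q\in(0,1/2)$ and all large $n$,
$$\mathbb P\{S\ge z(q)\}>q,\qquad\text{where }z(q)=\sqrt{n/2}\,\big(\sqrt{\ln(1/q)}-C_0\big).$$

Use Lemma 6 with fair bits. For every forecaster, $\widehat D-(n-1)/2$ is distributed as $S$. So it is at least $z(2\delta)$ with probability greater than $2\delta$. Put $q=N^{-1}\ln(1/\delta)$.

If $q<1/2$, let the advice in rounds $t\geq2$ consist of independent fair bits. The $D_i$ are then independent, and $\min_iD_i\le(n-1)/2-z(q)$ except with probability at most $(1-q)^N\le\delta$. Hence the regret is at least $z(2\delta)+z(q)-2$ with probability greater than $\delta$. The inequality $\sqrt{u-v}\ge\sqrt u-\sqrt v$ gives the stated bound.

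If $q\ge1/2$, then $\sqrt{\ln N}\le\sqrt{\ln\ln(1/\delta)}+1$. Include the two experts that are constant from round 2 on, so that $\min_iD_i\le(n-1)/2$. The regret is then at least $z(2\delta)-2$ with probability greater than $2\delta$, which suffices.

In both cases, averaging gives a fixed choice of bits and advice with the required property. ■

**Remark 9** These constants cannot be obtained from a worst-case bound for prediction with losses in $[0,1]$ and a switching cost $c>0$. In that game, let the experts' losses $\ell_{i,t}\in\{0,1\}$ be independent stationary symmetric Markov chains with one-step correlation $c/(1+c)$. If $J_t$ is the expert chosen in round $t$, then
$$(1+c)\,\mathbb E\ell_{J_t,t}=\tfrac12+c\,\mathbb E\ell_{J_t,t-1}\ge\tfrac12+c\,\mathbb E\ell_{J_{t-1},t-1}-c\,\mathbb P\{J_t\ne J_{t-1}\}.$$
Summing shows that the expected loss plus switching cost is at least $n/2-c$. Each expert's total loss is asymptotically normal, with mean $n/2$ and variance $(1+2c)n/4$. So as $n\to\infty$ and then $N\to\infty$, the expected regret including switching costs is at least $(1-o(1))\sqrt{(1+2c)(n/2)\ln N}$.

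## 6. Constant-threshold Experts

The constant-threshold expert with parameter $p\in(0,1]$ takes action 1 exactly when its free space is less than $p$. Denote its loss by $L_{p,n}$. On a given sequence of items, $(0,1]$ splits into finitely many maximal intervals of parameters with identical actions (György et al., 2010, Lemmas 6 and 7). Let $l_{p,n}$ be the length of the interval containing $p$.

Following those authors, regard each interval as one expert whose weight is its length. The intervals are not known in advance. However, the sum (3) that the algorithm needs in round $t$ is an integral over $p$ of quantities known in that round, so Theorem 4 applies. With $\lambda=\sqrt{8\ln(1/\delta)/n}$, it gives, with probability at least $1-\delta$ and for all $p$,
$$\widehat L_n\le L_{p,n}+\frac1\eta\ln\frac1{l_{p,n}}+\frac{n\eta}8+\sqrt{\frac n2\ln\frac1\delta}.$$
For $\eta=n^{-1/2}$, this replaces the factor $n^{2/3}$ in their data-dependent bound (Theorem 8 and Remark 9 of that paper) by $\sqrt n$.

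György et al. (2010, Theorem 5) also showed that algorithms which follow one threshold on each of $o(n)$ segments have linear regret in the worst case. They left the case of arbitrary algorithms open. We settle it by adapting their nested intervals, which are a form of the binary search adversary familiar from Littlestone (1988).

**Theorem 10** *Let $n=3k$. For every forecaster there is a sequence of items such that*
$$\mathbb E\widehat L_n-\inf_{p\in(0,1]}L_{p,n}\ge\frac n6-1 .$$

**Proof** Put $\xi=1/(2k)$ and start with the interval $(1/2,1/2+\xi]$. The items come in $k$ blocks. If the current interval is $(l,r]$ with midpoint $\alpha$, toss a fair coin.

- On heads, present $\langle1-\alpha,\alpha,1\rangle$ and continue with $(l,\alpha]$.
- On tails, present $\langle1-\alpha,1,1\rangle$ and continue with $(\alpha,r]$.

Let $p$ lie in the final interval. By induction, this expert ends every block in state 0. It therefore pays cost 1 for the first item of each block other than the first block, and after that item it is in state $\alpha$. On heads we have $p\le\alpha$, so it keeps the bin and fills it at no cost. On tails we have $p>\alpha$, so it pays 1 and fills a new bin. In both cases it pays 1 for the third item and is again in state 0. Its expected value of $K_n-s_n$ is thus $5k/2-1$.

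Now consider the forecaster, whose state is less than 1 after round 1. Each middle item costs it at least 1 in expectation, since action 1 costs 1 and action 0 costs 2 on tails.

The last item of a block and the first item of the next together cost it at least $2-2\xi$. Indeed, losing the item of size 1 costs 2. Packing it costs 1 and leaves state 0, after which the next item costs at least $1-2\xi$.

Finally, the cost of the very last item, minus $\widehat s_n$, is at least 1. Altogether,
$$\mathbb E[\widehat K_n-\widehat s_n]\ge k+(k-1)(2-2\xi)+1\ge3k-2 .$$
By (1), the regret averaged over the coin tosses is at least $k/2-1$. Some outcome of the tosses gives the required sequence. ■

## 7. Conclusions

Against an oblivious adversary, sequential bin packing admits the classical regret bounds of prediction with expert advice, with the same optimal constants. Its minimax regret is asymptotically that of binary prediction, uniformly in the number of experts. The reason is that more free space is never worse in terms of cost, which reduces each decision to the choice of a single threshold.

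Two questions remain. We do not know whether $R_{n,N}-P_{n,N}$ is bounded. It would also be useful to attain the optimal constants with a running time per round that is close to linear in the number of experts and states.
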